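\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\items}{\mathcal{I}}
\newcommand{\SDB}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\share}{\mathit{share}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\UG}{\mathrm{UG}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}

\title{Approximability of High Utility Itemset Mining\\ in Dense Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mining a high utility itemset is NP-hard, even when no transaction misses more than two items.
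We determine how far this result can be strengthened when no transaction misses more than $d$ items.
We prove that the best ratio with which a randomized polynomial algorithm can approximate the maximum utility is $(\ee/9+o(1))\,d$, assuming the Unique Games Conjecture and $NP\neq RP$.
Under the same assumptions, we determine what can be mined when some itemset holds a share $c$ of the total utility.
For $c\leq 1/9$, no polynomial algorithm has a better guarantee than a random itemset drawn without reading the data.
For larger $c$, the best guarantee is a share $d^{-\gamma(c)}$ up to a factor polylogarithmic in $d$, where $\gamma(c)=(1-\sqrt c)/(2\sqrt c)$ up to $c=1/4$, and $\gamma(c)=1-2c$ from there up to $c=1/2$.
Without the conjecture, we prove that the ratio $\ee d/18$ is NP-hard to achieve for every $d\geq 7$.
\end{abstract}

\section{Introduction}

High utility itemset mining looks for the sets of items that generate a large profit \citep{chan2003}.
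The threshold is often expressed as a share of the total profit of the dataset \citep{barber2003}.
A transaction of length $\ell$ contains fewer than $2^\ell$ itemsets, so the difficult datasets are those with long transactions.
We call a dataset \emph{$d$-dense} if every transaction contains all the items except at most $d$.

\citet{bessiere2020} have proved that the existence of a high utility itemset is NP-complete.
The datasets built by their reduction are 2-dense.
Their result does not tell how much utility a polynomial algorithm has to give up, and what is known on this question comes from neighboring problems.
\citet{austrin2011}, under the Unique Games Conjecture (UGC), and \citet{bhangale2022}, without it, have proved that independent sets in graphs of degree $d$ are NP-hard to approximate within $\Omega(d/\log^2 d)$.
This bound carries over to $d$-dense datasets: each vertex gets a transaction that misses its neighbors and in which the vertex has a large cardinality.
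It is the best lower bound we know of.
This encoding cannot give a bound linear in $d$, because independent sets can be approximated within $o(d)$ \citep{halperin2002}.
On the algorithmic side, assortment optimization with preference lists of length $d+1$ has an objective of the same form as ours.
For that problem, \citet{aouad2018} have obtained the ratio $\ee(d+1)$ by a random choice, and \citet{feldman2019} have halved it by linear programming.
Finally, \citet{raghavendra2008} has proved that, under the UGC, a semidefinite relaxation gives the best ratio for every constraint satisfaction problem of fixed arity.
His theorem does not give the value of that ratio.

We determine the ratio for $d$-dense datasets asymptotically, including its leading constant.
We also determine how the share that can be mined depends on the share $c$ of the best itemset.
The answer is given by the function
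\begin{equation}\label{eq:gamma}
\gamma(c)=
\begin{cases}
1 & \text{if } c\leq 1/9,\\[2pt]
\dfrac{1-\sqrt c}{2\sqrt c} & \text{if } 1/9\leq c\leq 1/4,\\[8pt]
1-2c & \text{if } 1/4\leq c\leq 1/2,\\[2pt]
0 & \text{if } c\geq 1/2.
\end{cases}
\end{equation}
We first prove that, under the UGC, it is NP-hard to mine a share larger than $d^{-\gamma(c)}$ when a share $c<1/2$ exists.
For $c\leq 1/9$ our bound is exact: it is NP-hard to gain any constant over the itemset that takes each item independently with probability $1/(d+1)$.
We then give a randomized polynomial algorithm that mines an expected share $\Omega(d^{-\gamma(c)}/\ln^5 d)$.
Together, these results show that the best ratio is $(\ee/9+o(1))\,d$, under the UGC and $NP\neq RP$.

A proof of the UGC has recently appeared as a preprint \citep{openai2026}.
We keep the dependence on it explicit.
We also prove that our lower bounds hold without the UGC when the promised share is halved, which still gives a ratio linear in $d$.

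Several ingredients come from earlier work.
Our reduction follows the scheme of \citet{khot2007}.
\citet{austrin2013} have shown that a distribution whose pairs of bits all have the same nonnegative correlation makes a random assignment hard to beat, and this is what happens in our reduction at $c=1/9$.
Our algorithm adapts the threshold rounding of \citet{karger1998}.
The exponent $1-2c$ is known from graph coloring and independent sets \citep{karger1998,alon1998,feige2004}.
To our knowledge, the linear lower bound, the threshold $1/9$ and the part of the curve between $1/9$ and $1/4$ are new.

Section~\ref{sec:notations} fixes the notations.
Section~\ref{sec:hard} contains the lower bound and Section~\ref{sec:algo} the matching algorithm.
Section~\ref{sec:conclusion} sums up and lists what remains open.

\section{Preliminary Definitions and Notations}
\label{sec:notations}

The set of \emph{items} is $\items=\{1,\ldots,n\}$, and its non-empty subsets are the \emph{itemsets}.
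A \emph{dataset} $\SDB$ consists of itemsets $t_1,\ldots,t_m$, not necessarily distinct, called \emph{transactions}.
Each item $i$ has a \emph{utility} $u(i)$, and it has a \emph{cardinality} $v_j(i)$ in each transaction $t_j$ that contains it.
These numbers are positive integers.
The utility of an itemset $P$ and the \emph{total utility} of $\SDB$ are
$$u(P)=\sum_{j:\,P\subseteq t_j}\ \sum_{i\in P}v_j(i)\,u(i),
\qquad
TU=\sum_{j}\sum_{i\in t_j}v_j(i)\,u(i).$$
We write $\share(P)=u(P)/TU$ and $\opt(\SDB)=\max_P \share(P)$.
For convenience we let algorithms return the empty set, whose share is 0.
An algorithm has \emph{ratio} $C$ if the expected share of its output is always at least $\opt(\SDB)/C$.

Let $M_j=\items\setminus t_j$.
The dataset is \emph{$d$-dense} if $|M_j|\leq d$ for all $j$.
An \emph{occurrence} is a pair $(i,j)$ with $i\in t_j$, and its \emph{weight} is $\omega_{ij}=v_j(i)u(i)/TU$.
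We say that $P$ \emph{collects} $(i,j)$ if $i\in P$ and $P\cap M_j=\emptyset$.
The weights sum to 1, and $\share(P)$ is the total weight of the occurrences that $P$ collects.

\begin{table}[t]
\caption{Cardinalities in a 2-dense dataset. A blank is a missing item.}\label{tab:example}
\centering
\medskip
\begin{tabular}{c|cccc}
\hline
trans. & item 1 & item 2 & item 3 & item 4\\ \hline
$t_1$ & 4 & 1 &   & 1\\
$t_2$ &   & 3 & 2 &  \\
$t_3$ & 2 & 2 & 1 & 4\\ \hline
\end{tabular}
\end{table}

\begin{example}
Give utility 1 to every item of Table~\ref{tab:example}, so that $TU=20$.
The itemset $\{1,2\}$ collects two occurrences in $t_1$ and two in $t_3$, and its share is $9/20$.
It does not collect the occurrence of item 2 in $t_2$, because $1\in M_2$.
The best itemset is $\{1,2,4\}$, with share $14/20$.
\end{example}

The \emph{blind itemset} takes each item independently with probability $1/(d+1)$.
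In a $d$-dense dataset it collects each occurrence with probability at least
$$\beta_d=\frac{d^d}{(d+1)^{d+1}},
\qquad\text{where}\qquad
\frac{1}{\ee(d+1)}<\beta_d<\frac{1}{\ee d}.$$
Its expected share is thus at least $\beta_d$.

The function $\gamma$ of \eqref{eq:gamma} is continuous, and its slope on $[1/9,1/2]$ lies between $-7$ and $-2$.
For $c<1/2$ we define
$$\beta_d(c)=\max_{0\leq x\leq 1}x^{\gamma(c)}(1-x)^d .$$
This quantity is continuous in $c$ and equals $\beta_d$ for $c\leq 1/9$.
It is at most $d^{-\gamma(c)}$, because $(dx)^{\gamma(c)}\leq 1+dx\leq \ee^{dx}$.

Both of our proofs use the following parameters, defined for $c\in[1/9,1/2)$.
$$
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|cccc}
 & \gamma=\gamma(c) & r & \mu & V\\ \hline
c=x^2,\ \ \frac13\leq x\leq\frac12 & \dfrac{1-x}{2x} & \dfrac{x}{1+x} & \dfrac12 & \dfrac{2x^2}{1+x}\\
\frac14\leq c<\frac12 & 1-2c & \dfrac{c}{1-c} & 2c & \dfrac{c}{1-c}
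\end{array}
$$
In both rows we have $c/(1-c)\leq r<1$, $1/2\leq\mu<1$ and $1/6\leq V<1$.
Direct substitution gives
\begin{align}
V&=c+(1-c)r^2, & \gamma V&=(1-c)\,r(1-r),\label{eq:par1}\\
\mu&=(1+\gamma)\,r, & c\,(2\gamma+2\mu-1)&=(1-c)\,r.\label{eq:par2}
\end{align}

\section{On the Share That Cannot Be Mined}
\label{sec:hard}

\subsection{Background on unique games and Gaussian noise}

We say that two kinds of instances are \emph{NP-hard to distinguish} if a polynomial reduction maps satisfiable formulas to the first kind and unsatisfiable formulas to the second.

A \emph{unique game} with $R$ labels is a bipartite multigraph with sides $A$ and $B$, in which all vertices of $A$ have the same degree and each edge $e$ carries a permutation $\pi_e$ of $[R]=\{1,\ldots,R\}$.
A labeling $L:A\cup B\to[R]$ \emph{satisfies} the edge $e=(a,b)$ if $\pi_e(L(b))=L(a)$.
For $\kappa\in\{1/2,1\}$, we denote by $\UG(\kappa)$ the following statement.

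\begin{quote}
For every $\delta>0$ there is an $R$ such that the following games with $R$ labels are NP-hard to distinguish.

\emph{Yes:} some labeling satisfies all the edges of at least $(\kappa-\delta)|A|$ vertices of $A$.

\emph{No:} no labeling satisfies more than a fraction $\delta$ of the edges.
\end{quote}

$\UG(1/2)$ is a theorem of \citet{bhangale2022}.
\citet{khot2008} have proved that $\UG(1)$ is equivalent to the UGC of \citet{khot2002}.
We necessarily have $R\geq 1/\delta$, because a random labeling satisfies a fraction $1/R$ of the edges in expectation.

We say that two jointly Gaussian standard vectors of $\mathbb{R}^R$ have \emph{correlation} $s$ if their cross-covariance matrix is $s$ times the identity.
For a standard Gaussian vector $N$ and $p\neq 0$, we write $\|f\|_p=(\E f(N)^p)^{1/p}$ and $U_sf(y)=\E f(sy+\sqrt{1-s^2}\,N)$.
We use the two hypercontractive inequalities.

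\begin{fact}[\citealp{nelson1973,borell1982}]\label{fact:hyper}
Let $f$ and $h$ be bounded measurable functions on $\mathbb{R}^R$ that are bounded below by a positive constant.
\begin{enumerate}
\item[(i)] If $X$ and $Y$ have correlation $s$, $p,q\geq 1$ and $s^2\leq(p-1)(q-1)$, then $\E f(X)h(Y)\leq\|f\|_p\|h\|_q$.
\item[(ii)] If $q<0<p<1$, $s\geq 0$ and $s^2\leq(1-p)/(1-q)$, then $\|U_sf\|_q\geq\|f\|_p$.
\end{enumerate}
\end{fact}

For a multilinear polynomial $H=\sum_{S\subseteq[R]}\widehat H(S)\prod_{\ell\in S}\xi_\ell$ and an integer $K$, the \emph{influence} of $\ell$ is
$$\Inf^K_\ell(H)=\sum_{S\ni\ell,\ |S|\leq K}\widehat H(S)^2 .$$
Suppose that $\{0,1\}^R$ carries independent bits $x(\ell)$ of mean $\nu\in(0,1)$.
We identify a function $f:\{0,1\}^R\to[0,1]$ with its multilinear expansion in the standardized bits $(x(\ell)-\nu)/\sqrt{\nu(1-\nu)}$.
Then $\sum_S\widehat f(S)^2\leq 1$, the influences are convex in $f$, and they sum to at most $K$.
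Resampling each bit independently with probability $\varepsilon$ and averaging multiplies $\widehat f(S)$ by $(1-\varepsilon)^{|S|}$ \citep{odonnell2014}.

We finally need the invariance principle of \citet{mossel2010}, in the form for Lipschitz functions of several polynomials proved by \citet[Section~3]{isaksson2012}.

\begin{fact}\label{fact:inv}
Fix $d+1$ random variables of mean 0 and variance 1 on a finite probability space, a Lipschitz function $\Psi:\mathbb{R}^{d+1}\to\mathbb{R}$, an integer $K$ and $\varepsilon>0$.
There is a $\tau>0$ such that the following holds for every $R$.
Let $\xi_0,\ldots,\xi_d\in\mathbb{R}^R$ be the rows of a matrix whose columns are independent copies of these variables.
Let $G_0,\ldots,G_d$ be the rows of a centered Gaussian matrix with the same covariances.
If $H$ is multilinear of degree at most $K$, $\sum_S\widehat H(S)^2\leq1$, and $\Inf^K_\ell(H)\leq\tau$ for all $\ell$, then
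$$\big|\E\Psi(H(\xi_0),\ldots,H(\xi_d))-\E\Psi(H(G_0),\ldots,H(G_d))\big|\leq\varepsilon .$$
\end{fact}

\subsection{Our result}

We show that it is hard to tell a dataset with an itemset of constant share from a dataset in which all shares are polynomially small in $d$.
As in the reduction of \citet{bessiere2020}, all utilities are 1 and each transaction has a single item of large cardinality.

\begin{theorem}\label{th:hard}
Fix $d\geq 1$, $c\in(0,1/2)$ and $\eta>0$.
Under the UGC, the $d$-dense datasets with $\opt(\SDB)\geq c$ and those with $\opt(\SDB)\leq\beta_d(c)+\eta$ are NP-hard to distinguish.
Without the UGC, the same holds with $\opt(\SDB)\geq c/2$ in the first case.
Both statements hold even if all utilities are 1 and all cardinalities are $O(n)$.
\end{theorem}

The proof relies on an inequality that bounds the share of an itemset $f$ in a dataset whose items are the points of $\mathbb{R}^R$.
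In this dataset, $G_0$ is the item of a random occurrence and $G_1,\ldots,G_d$ are the items that its transaction misses.

\begin{lemma}\label{lem:gauss}
Let $0<\sigma<1$ and $-\sqrt\sigma\leq\rho\leq\sigma$, and put $\gamma=\frac{1-\sigma}{1-2\rho+\sigma}\in(0,1]$.
Let $G_0,\ldots,G_d$ be jointly Gaussian standard vectors of $\mathbb{R}^R$.
Suppose that $G_0$ has correlation $\rho$ with each of $G_1,\ldots,G_d$, and that any two of $G_1,\ldots,G_d$ have correlation $\sigma$.
Then every measurable $f:\mathbb{R}^R\to[0,1]$ satisfies
$$\E\Big[f(G_0)\prod_{k=1}^d\big(1-f(G_k)\big)\Big]\ \leq\ \max_{0\leq x\leq1}x^\gamma(1-x)^d .$$
\end{lemma}

\begin{proof}
Call $\beta$ the right-hand side.
We can assume that $f$ is bounded below by a positive constant, by replacing it with $\max(f,\varepsilon)$ and letting $\varepsilon$ tend to 0.

\emph{Case $\rho\leq0$.}
With independent standard Gaussian vectors $Y,N_0,\ldots,N_d$ we can write
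$$G_0=\tfrac{\rho}{\sqrt\sigma}\,Y+\sqrt{1-\tfrac{\rho^2}{\sigma}}\,N_0,
\qquad
G_k=\sqrt\sigma\,Y+\sqrt{1-\sigma}\,N_k\quad(k\geq1).$$
Let $F=U_{\sqrt\sigma}f$, $p=1+|\rho|$ and $q=1+|\rho|/\sigma$.
We have $(p-1)(q-1)=\rho^2/\sigma$.
By the definition of $\beta$ and Fact~\ref{fact:hyper}(i), the left-hand side is
$$\E\big[f(G_0)(1-F(Y))^d\big]
\leq\beta\,\E\big[f(G_0)F(Y)^{-\gamma}\big]
\leq\beta\,\|f\|_p\,\|F^{-\gamma}\|_q .$$
The definition of $\gamma$ gives $\gamma(p+\sigma q)=1-\sigma$, that is, $1-\gamma p=\sigma(1+\gamma q)$.
Hence $0<\gamma p<1$, and Fact~\ref{fact:hyper}(ii) applies with $s=\sqrt\sigma$ and the exponents $\gamma p$ and $-\gamma q$.
It gives
$$\|F^{-\gamma}\|_q=\|F\|_{-\gamma q}^{-\gamma}
\leq\|f\|_{\gamma p}^{-\gamma}
=(\E f^{\gamma p})^{-1/p}
\leq(\E f^{p})^{-1/p}=\frac{1}{\|f\|_p},$$
where the last inequality uses $f\leq1$ and $\gamma\leq1$.
The left-hand side is thus at most $\beta$.

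\emph{Case $\rho>0$.}
We write $G_k=\sqrt\rho\,Z+\sqrt{1-\rho}\,G'_k$ for $0\leq k\leq d$.
Here $Z$ is a standard Gaussian vector independent of the $G'_k$, and the $G'_k$ have the correlations $\rho'=0$ and $\sigma'=(\sigma-\rho)/(1-\rho)$.
The exponent is unchanged, because $(1-\sigma')/(1+\sigma')=\gamma$.
We fix $Z$ and consider the function $y\mapsto f(\sqrt\rho\,Z+\sqrt{1-\rho}\,y)$.
If $\sigma'>0$, the first case applies to it.
If $\sigma'=0$, then $\gamma=1$ and the $G'_k$ are independent.
The conditional expectation is then $x(1-x)^d\leq\beta$, where $x$ is the mean of this function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We assume $\UG(\kappa)$ and treat $\kappa=1$ and $\kappa=1/2$ together.
It is enough to separate $\opt(\SDB)\geq\kappa c-\eta$ from $\opt(\SDB)\leq\beta_d(c)+\eta$ for all $c\in[1/9,1/2)$ and $\eta\in(0,1)$.
Indeed, $\beta_d(\cdot)$ is continuous and is constant up to $1/9$, so the theorem follows by applying this with a value slightly larger than $\max(c,1/9)$ and a smaller $\eta$.

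\smallskip\noindent\emph{The distribution.}
We draw a bit $x_0$ and a number $\theta$ as follows.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
(x_0,\theta) & (1,\,0) & (1,\,1-r) & (0,\,r)\\ \hline
\text{probability} & c & \frac12(1-c-\frac cr) & \frac12(1-c+\frac cr)
\end{array}
$$
The second probability is nonnegative because $r\geq c/(1-c)$.
Given $(x_0,\theta)$, we draw independent bits $x_1,\ldots,x_d$ of mean $\theta$.
The outcome $(x_0,\ldots,x_d)=(1,0,\ldots,0)$ has probability at least $c$.

We have $\E(x_0-\theta)=c-r\cdot\frac cr=0$, so the $d+1$ bits have the same mean $\nu\in(0,1)$.
Let
$$\rho=\frac{\mathrm{Cov}(x_0,\theta)}{\nu(1-\nu)},\qquad
\sigma=\frac{\mathrm{Var}(\theta)}{\nu(1-\nu)}>0 .$$
The bit $x_0$ has correlation $\rho$ with each of $x_1,\ldots,x_d$, and any two of these have correlation $\sigma$.
By \eqref{eq:par1},
\begin{align*}
\nu(1-\nu)(1-\sigma)&=\E\,\theta(1-\theta)=(1-c)r(1-r)=\gamma V,\\
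\nu(1-\nu)(1-2\rho+\sigma)&=\E(x_0-\theta)^2=c+(1-c)r^2=V.
\end{align*}
Hence $\sigma<1$ and $(1-\sigma)/(1-2\rho+\sigma)=\gamma(c)$.
We have $\rho\leq\sigma$ because $\gamma(c)\leq1$, and $\rho^2\leq\sigma$ by the Cauchy--Schwarz inequality.
Lemma~\ref{lem:gauss} thus applies to $(\rho,\sigma)$, and its bound is $\beta_d(c)$.

For instance, if $c=1/9$, then $(x_0,\theta)$ is $(1,0)$, $(1,\frac34)$ or $(0,\frac14)$ with probabilities $\frac19$, $\frac29$ and $\frac23$.
Every bit has mean $\frac13$, and every product of two distinct bits has mean $\frac16$.
The first two moments do not reveal which bit is $x_0$, although $x_0$ is the only nonzero bit with probability at least $\frac19$.

\smallskip\noindent\emph{The constants.}
We set $\varepsilon=\eta/(d+6)$ and choose $K$ such that $(d+1)(1-\varepsilon)^K\leq\varepsilon$.
Let $\overline y$ be the point of $[0,1]$ closest to $y$, and let
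$$\Psi(y_0,\ldots,y_d)=\overline{y_0}\prod_{k=1}^d(1-\overline{y_k}).$$
This function is 1-Lipschitz in each coordinate.
Let $\tau$ be given by Fact~\ref{fact:inv} for $\Psi$, $K$, $\varepsilon$ and the standardized bits $x_0,\ldots,x_d$.
We choose $\delta\leq\min(\varepsilon,\varepsilon\tau^2/(4K))$ so small that $R\geq1/\delta$ implies
\begin{equation}\label{eq:collision}
d\,\big(1-\varepsilon\min(\nu,1-\nu)\big)^R\leq\varepsilon .
\end{equation}

\smallskip\noindent\emph{The dataset.}
Given a unique game with $R$ labels, we take the set of items $\items=B\times\{0,1\}^R$.
The following experiment produces an item $i$ and a set $M$ of at most $d$ items.
\begin{enumerate}
\item Draw $a\in A$ uniformly. Draw $d+1$ edges $e_k=(a,b_k)$ of $a$, for $0\leq k\leq d$, uniformly and independently.
\item Draw a matrix with rows $X_0,\ldots,X_d\in\{0,1\}^R$ whose $R$ columns are independent copies of $(x_0,\ldots,x_d)$.
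\item Replace each entry, independently with probability $\varepsilon$, by a fresh bit of mean $\nu$. Call the new rows $X'_0,\ldots,X'_d$.
\item Let $i_k=(b_k,\,X'_k\circ\pi_{e_k})$, where $(x\circ\pi)(\ell)=x(\pi(\ell))$. Output $i=i_0$ and $M=\{i_1,\ldots,i_d\}$.
\end{enumerate}
We write $\acc(P)=\Pr[i\in P\text{ and }P\cap M=\emptyset]$.

The matrix $X'$ ranges over a set of constant size.
To build the dataset, we replace its law by the uniform law on a fixed list of matrices, with repetitions, that is within total variation distance $\varepsilon$.
The experiment then has polynomially many equally likely outcomes.
For each of them, $\SDB$ contains the transaction $\items\setminus(M\setminus\{i\})$.
In this transaction $i$ has cardinality $\lceil n/\varepsilon\rceil$ and the other items have cardinality 1.
All utilities are 1.
The dataset is $d$-dense and is built in polynomial time.

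We claim that every $P$ satisfies
\begin{equation}\label{eq:acc}
|\share(P)-\acc(P)|\leq3\varepsilon .
\end{equation}
The occurrences of cardinality 1 have total weight at most $\varepsilon$.
So $\share(P)$ is within $\varepsilon$ of the fraction of outcomes with $i\in P$ and $P\cap(M\setminus\{i\})=\emptyset$.
Going back to the exact law of $X'$ changes the probability of this event by at most $\varepsilon$.
Finally, this event differs from the one defining $\acc(P)$ only if $i\in M$.
Fix all the random choices except those of Step~3 in row 0.
The bits of $X'_0$ are then independent, and each takes either value with probability at least $\varepsilon\min(\nu,1-\nu)$.
By \eqref{eq:collision}, $\Pr[i\in M]\leq\varepsilon$, which proves \eqref{eq:acc}.

\smallskip\noindent\emph{Yes-instances.}
Suppose that $L$ satisfies all the edges of at least $(\kappa-\delta)|A|$ vertices of $A$.
We take $P=\{(b,x)\mid x(L(b))=1\}$.
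If $a$ is one of these vertices, then $i_k\in P$ if and only if $X'_k(L(a))=1$.
Column $L(a)$ of $X'$ equals $(1,0,\ldots,0)$ with probability at least $c-(d+1)\varepsilon$.
By \eqref{eq:acc},
$$\share(P)\geq\kappa c-\delta-(d+1)\varepsilon-3\varepsilon\geq\kappa c-\eta .$$

\smallskip\noindent\emph{No-instances.}
Suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and let $P$ be any itemset.
For $b\in B$, let $f_b(x)$ be 1 if $(b,x)\in P$ and 0 otherwise.
For $a\in A$, let $f_a(x)$ be the average of $f_b(x\circ\pi_e)$ over the edges $e=(a,b)$ of $a$.
Let $h_a(x)$ be the expectation of $f_a$ after Step~3 is applied to $x$.
The edges and the resamplings of different rows are independent, so
$$\acc(P)=\E_a\,\E_X\,\Psi\big(h_a(X_0),\ldots,h_a(X_d)\big).$$

We call $a$ \emph{influential} if $\Inf^K_\ell(f_a)>\tau$ for some $\ell$, and we then give $a$ such a label $\ell$.
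By convexity, and because influences are at most 1, at least a fraction $\tau/2$ of the edges $e=(a,b)$ of $a$ satisfy $\Inf^K_{\pi_e^{-1}(\ell)}(f_b)\geq\tau/2$.
Each $b$ has at most $2K/\tau$ labels of influence at least $\tau/2$.
We give $b$ one of them at random, if there is any, and we label the remaining vertices arbitrarily.
In expectation, this satisfies a fraction at least $\tau^2/(4K)$ of the edges of each influential vertex.
The fraction of influential vertices is therefore at most $4K\delta/\tau^2\leq\varepsilon$.

Now let $a$ be a vertex that is not influential, and let $H$ be the part of degree at most $K$ of $h_a$.
The influences of $H$ are at most $\tau$, and $\E(h_a-H)^2\leq(1-\varepsilon)^{2K}$.
Each row $X_k$ consists of independent bits of mean $\nu$.
So replacing $h_a$ by $H$ changes $\E_X\Psi$ by at most $(d+1)(1-\varepsilon)^K\leq\varepsilon$.
By Fact~\ref{fact:inv}, replacing the standardized rows by Gaussian vectors with the correlations $\rho$ and $\sigma$ changes it by at most another $\varepsilon$.
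Lemma~\ref{lem:gauss}, applied to $f=\overline H$, bounds the resulting expectation by $\beta_d(c)$.

Altogether, $\acc(P)\leq\beta_d(c)+3\varepsilon$.
By \eqref{eq:acc}, $\share(P)\leq\beta_d(c)+6\varepsilon\leq\beta_d(c)+\eta$.
\end{proof}

Taking $c=1/9$ and using $\beta_d<1/(\ee d)$, we obtain a lower bound linear in $d$.

\begin{corollary}\label{cor:hard}
Approximating the maximum utility of an itemset in a $d$-dense dataset within $\ee d/18$ is NP-hard for every $d\geq7$.
Under the UGC, approximating it within $\ee d/9$ is NP-hard for every $d\geq4$.
\end{corollary}

\section{On the Share That Can Be Mined}
\label{sec:algo}

\subsection{Background on the semidefinite relaxation}

We use a vector $\bx_0$, a vector $\bx_i$ for each item and a vector $\bz_{ij}$ for each occurrence.
The relaxation maximizes $\sum_{(i,j)}\omega_{ij}|\bz_{ij}|^2$ subject to
\begin{align*}
&|\bx_0|^2=1,\qquad \bx_i\cdot\bx_0=|\bx_i|^2 &&\text{for every item } i,\\
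&\bz_{ij}\cdot\bx_0=\bz_{ij}\cdot\bx_i=|\bz_{ij}|^2 &&\text{for every occurrence } (i,j),\\
&\bz_{ij}\cdot\bx_k=0 &&\text{for every occurrence } (i,j) \text{ and every } k\in M_j.
\end{align*}
These constraints force all the vectors to have length at most 1.
An itemset $P$ gives a solution of value $\share(P)$ in dimension one, in which $\bx_0=1$, $\bx_i$ indicates whether $i\in P$, and $\bz_{ij}$ indicates whether $P$ collects $(i,j)$.
The optimum of the relaxation is thus at least $\opt(\SDB)$.

The relaxation also has an explicit solution with a positive definite Gram matrix.
To obtain it, we draw $P$ uniformly, multiply each $\bz_{ij}$ by its own fair random bit, and view the resulting random variables as vectors.
A feasible solution within any additive error $\Delta$ of the optimum can therefore be computed in time polynomial in the size of $\SDB$ and in $\log(1/\Delta)$ \citep{grotschel1988}.
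As is customary, we describe the rounding with real numbers.

\subsection{Our result}

We show that the exponent $\gamma(c)$ of Theorem~\ref{th:hard} is attained by an algorithm.
The degree of the polynomial that bounds its running time does not depend on $d$.

\begin{theorem}\label{th:algo}
There is a randomized polynomial algorithm that, given $d\geq2$ and a $d$-dense dataset $\SDB$, returns an itemset whose expected share is at least $\beta_d$ and at least
$$\Omega\big(d^{-\gamma(\opt(\SDB))}/\ln^5d\big).$$
The hidden constant is absolute.
\end{theorem}

The rounding has a parameter $c\in[1/9,1/2)$, which determines $\gamma,r,\mu,V$ as in Section~\ref{sec:notations}.
We define $\lambda>0$ by
\begin{equation}\label{eq:lambda}
\lambda^2\,\gamma V/2=3+\ln(2d),
\end{equation}
so that $\lambda^2\geq6$.
We draw a standard Gaussian vector $\bg$ and, independently, a uniform threshold $T\in[-\lambda,\lambda]$.
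Item $i$ receives the score
$$S_i=\bg\cdot\bx_i+\lambda\big(\mu-\tfrac12\big)|\bx_i|^2 ,$$
and the rounding returns $P=\{i\mid S_i\geq T\}$.

\begin{lemma}\label{lem:round}
If $|\bz_{ij}|^2\geq c$, then $P$ collects $(i,j)$ with probability at least $(2\ee^3d)^{-\gamma}/(12\lambda^4)$.
\end{lemma}

\begin{proof}
We exhibit an event that depends only on $T$ and on two coordinates of $\bg$.
On this event $i$ is selected, and each item of $M_j$ is selected with probability at most $1/(2d)$.

\smallskip\noindent\emph{The vectors.}
Let $s=c/|\bz_{ij}|^2$.
Let $\bz$ be the sum of $s\,\bz_{ij}$ and a vector of squared length $c(1-s)$ in a new dimension.
We extend $\bg$ to this dimension, which does not affect the scores.
We have $|\bz|^2=\bz\cdot\bx_0=\bz\cdot\bx_i=c$, and $\bz\cdot\bx_k=0$ for $k\in M_j$.
It follows that $\bz$, $\bx_i-\bz$ and $\bx_0-\bx_i$ are pairwise orthogonal.
They sum to $\bx_0$, so their squared lengths are $c$, $a$ and $b$ with $a+b=1-c$.

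Let $r'=(1-\mu)/(1+\gamma)$.
By \eqref{eq:par2} and $1/2\leq\mu<1$, we have $0\leq r'\leq\min(r,1/2)$.
We define
\begin{align*}
\by&=(1-r')(\bx_i-\bz)+r\,(\bx_0-\bx_i),\\
\bw&=\gamma(\bx_i-\by)=\gamma\big(\bz+r'(\bx_i-\bz)-r\,(\bx_0-\bx_i)\big),\\
\alpha&=\bw\cdot\bx_i+\big(\mu-\tfrac12\big)|\bx_i|^2 .
\end{align*}
We need three properties.
First, by \eqref{eq:par1},
\begin{equation}\label{eq:w}
|\bw|^2=\gamma^2(c+ar'^2+br^2)\leq\gamma^2V .
\end{equation}
Second, $(1+\gamma)r'=1-\mu$ and $(1+\gamma)r=\mu$ give $\bw-\by+\mu\,\bx_0=(\gamma+\mu)\,\bz$.
Taking the inner product with $\bx_k$, we get
\begin{equation}\label{eq:orth}
\bw\cdot\bx_k-\by\cdot\bx_k+\mu|\bx_k|^2=0\qquad\text{for every }k\in M_j .
\end{equation}
Third, by \eqref{eq:par2},
$$\alpha=c\big(\gamma+\mu-\tfrac12\big)+a\big(\gamma r'+\mu-\tfrac12\big)
=\tfrac12(1-c)r+a\big(\tfrac12-r'\big).$$
Hence $0\leq\alpha\leq1$.
As $|\by|^2=a(1-r')^2+br^2$, we also get from \eqref{eq:par1} that
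\begin{equation}\label{eq:gap}
\alpha-\tfrac12|\by|^2=\tfrac12\big((1-c)r-ar'^2-br^2\big)\geq\tfrac12(1-c)r(1-r)=\tfrac12\gamma V .
\end{equation}

\smallskip\noindent\emph{The event.}
Let $W$ be the span of $\bx_i$ and $\by$, and let $\Pi$ be the orthogonal projection on $W$.
The space $W$ contains $\bw$ and has dimension at most 2.
We consider the event
$$\mathcal E:\qquad|\Pi\bg-\lambda\bw|\leq\frac1\lambda
\quad\text{and}\quad
\lambda\alpha-\frac2\lambda\leq T\leq\lambda\alpha-\frac1\lambda .$$
The interval for $T$ lies in $[-\lambda,\lambda]$, so it has probability $1/(2\lambda^2)$.
Translating a ball centered at the origin by $\lambda\bw$ multiplies its Gaussian measure by at least $\ee^{-\lambda^2|\bw|^2/2}$, as is seen by pairing opposite points of the ball.
By \eqref{eq:lambda} and \eqref{eq:w}, this factor is at least $(2\ee^3d)^{-\gamma}$.
In dimension at most 2, the centered ball of radius $1/\lambda$ has measure at least $1-\ee^{-1/(2\lambda^2)}\geq1/(3\lambda^2)$.
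Thus
$$\Pr[\mathcal E]\geq\frac{(2\ee^3d)^{-\gamma}}{6\lambda^4}.$$

\smallskip\noindent\emph{The selected items.}
We fix values of $\Pi\bg$ and $T$ for which $\mathcal E$ holds.
As $\bx_i\in W$ and $|\bx_i|\leq1$, we have $S_i\geq\lambda\alpha-1/\lambda\geq T$, so $i\in P$.

Let $k\in M_j$.
Conditionally, $\bg\cdot\bx_k$ is Gaussian.
Its mean is $\Pi\bg\cdot\bx_k\leq\lambda\,\bw\cdot\bx_k+1/\lambda$.
Its variance is the squared distance from $\bx_k$ to $W$, which is at most $|\bx_k-\by|^2$.
By \eqref{eq:orth}, the conditional expectation of $\ee^{\lambda S_k}$ satisfies
$$\ln\E\,\ee^{\lambda S_k}
\leq1+\lambda^2\Big(\bw\cdot\bx_k+\big(\mu-\tfrac12\big)|\bx_k|^2+\tfrac12|\bx_k-\by|^2\Big)
=1+\tfrac12\lambda^2|\by|^2 .$$
We have $\lambda T\geq\lambda^2\alpha-2$.
Markov's inequality, \eqref{eq:gap} and \eqref{eq:lambda} then give
$$\Pr[S_k\geq T]\leq\exp\Big(3-\lambda^2\big(\alpha-\tfrac12|\by|^2\big)\Big)\leq\frac1{2d}.$$
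As $|M_j|\leq d$, the conditional probability that $P\cap M_j=\emptyset$ is at least $1/2$.
Multiplying by $\Pr[\mathcal E]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algo}]
Let $\Delta=1/\ln d$.
We compute a solution of the relaxation of value $\mathit{val}\geq\opt(\SDB)-\Delta$, and we set $c=\min(\mathit{val},1/2)-\Delta$.
We draw the blind itemset.
If $c\geq1/9$, we also run the rounding with parameter $c$ and keep the better of the two itemsets.
In both cases the expected share is at least $\beta_d$.

We have $c\geq\min(\opt(\SDB),1/2)-2\Delta$.
The function $\gamma$ is nonincreasing and 7-Lipschitz, so
$$d^{-\gamma(c)}\geq\ee^{-14}\,d^{-\gamma(\opt(\SDB))}.$$
It is thus enough to obtain an expected share $\Omega(d^{-\gamma(c)}/\ln^5d)$.

If $c<1/9$, then $\gamma(c)=1$ and the blind itemset achieves this.
Otherwise, since $|\bz_{ij}|\leq1$, the occurrences with $|\bz_{ij}|^2\geq c$ have total weight at least $\mathit{val}-c\geq\Delta$.
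Moreover $\gamma(c)\geq1-2c\geq2\Delta$ and $V\geq1/6$, so \eqref{eq:lambda} gives $\lambda^2=O(\ln^2d)$.
By Lemma~\ref{lem:round}, the expected share is at least
$$\Delta\cdot\frac{(2\ee^3d)^{-\gamma(c)}}{12\lambda^4}=\Omega\big(d^{-\gamma(c)}/\ln^5d\big),$$
as required.
\end{proof}

\begin{corollary}\label{cor:algo}
The algorithm of Theorem~\ref{th:algo} has ratio $(\ee/9+o(1))\,d$ on $d$-dense datasets, as $d$ tends to infinity.
\end{corollary}

\begin{proof}
Let $\varepsilon=3\ln\ln d/\ln d$, with $d$ large enough that $1/9+\varepsilon\leq1/2$.
If $\opt(\SDB)\leq1/9+\varepsilon$, the ratio is at most $\opt(\SDB)/\beta_d\leq(1/9+\varepsilon)\,\ee(d+1)$.
Otherwise $\gamma(\opt(\SDB))\leq1-2\varepsilon$.
As $d^{2\varepsilon}=\ln^6d$, the expected share is then $\Omega(\ln d/d)$ and the ratio is $O(d/\ln d)$.
\end{proof}

\begin{corollary}\label{cor:tight}
Assume the UGC and $NP\neq RP$, and consider randomized polynomial algorithms on $d$-dense datasets, for fixed $d\geq2$.
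\begin{enumerate}
\item[(i)] The best ratio is $(\ee/9+o(1))\,d$ as $d$ tends to infinity.
\item[(ii)] For every $c\in(0,1]$, the best expected share that can be guaranteed when $\opt(\SDB)\geq c$ lies between $\Omega(d^{-\gamma(c)}/\ln^5d)$ and $d^{-\gamma(c)}$.
\item[(iii)] For $c\leq1/9$, this best share is exactly $\beta_d$, and the blind itemset achieves it.
\end{enumerate}
\end{corollary}

\begin{proof}
The guarantees are those of the blind itemset, Theorem~\ref{th:algo} and Corollary~\ref{cor:algo}.
For $c\geq1/2$, the upper bound in (ii) is trivial.
Let $c<1/2$, and suppose that an algorithm guarantees an expected share $\beta_d(c)+2\eta$ whenever $\opt(\SDB)\geq c$, for some $\eta>0$.
On the first kind of datasets of Theorem~\ref{th:hard}, it returns a share larger than $\beta_d(c)+\eta$ with probability at least $\eta$.
On the second kind it never does.
Shares can be computed in polynomial time, so $NP=RP$.
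This proves (ii) and (iii).
Finally, an algorithm of ratio $\ee d/9$ would guarantee the share $1/(\ee d)>\beta_d$ for $c=1/9$, which contradicts (iii).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have measured how far the NP-hardness of high utility itemset mining extends on datasets whose transactions miss at most $d$ items.
Under the UGC and $NP\neq RP$, a polynomial algorithm has to lose a factor $(\ee/9+o(1))\,d$, and it need not lose more.
Under the same assumptions and for large $d$, reading the data starts to improve the worst-case guarantee when the best itemset holds more than one ninth of the total utility.
The lower bounds apply to the value of the optimum, so they also limit the accuracy of any polynomial-time upper bound used to prune a search.
We have not determined the polylogarithmic factor above $1/9$, nor the exact ratio for small values of $d$.
Our hard instances use cardinalities linear in $n$, and we leave open the best ratio for bounded cardinalities.

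\end{document}
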